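# Clock vs. sink mechanisms for tie-breaking: the cost of simulating hard attention with softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a causal softmax transformer must be to simulate one head of unique hard attention, which breaks ties in favor of the latest or the earliest position. On contexts of length $T$, known constant-depth simulations use scores of order $T$, while dilution arguments only force scores of order $\log T$. We measure size as width plus number of heads plus squared weight norm. For a head with $\Theta(\log T)$-bit queries and keys, we prove that the optimal size at depth $L$ is $T^{\Theta(1/L)}$, up to polylogarithmic factors. Polylogarithmic size therefore requires depth of order $\log T/\log\log T$, and this depth suffices. The lower bound is unconditional and allows exact arithmetic and arbitrary embeddings. In contrast, three layers of polylogarithmic size retrieve the latest key that *equals* the query, which gives small constant-depth transformers for all star-free languages. Both results build on the observation of Súkeník et al. that a monotone positional clock is expensive and an attention sink is cheap.

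## 1 Introduction

Many constructions for transformers use hard attention, where a head reads a position of maximal score. When several positions tie, *unique* hard attention takes the rightmost or the leftmost one. This rule does real computational work. Reading the latest write to a memory cell [13], maintaining a flip-flop [12] and evaluating temporal logic [18] all amount to selecting the most recent of many equally good positions.

Trained transformers use softmax and are regularized towards small weights. They make persistent errors on flip-flop tasks, and tie-breaking is one of the suspected causes [12]. Weight size also matters in theory, because norm-based generalization bounds [5] depend only logarithmically on the context length $T$ as long as the norms stay polylogarithmic.

Yang, Strobl, Chiang and Angluin [19] ask under what conditions soft attention can simulate hard attention. Their tie-breaking construction adds a score that grows with the position, and it needs inverse temperature or embeddings of order $T$. In the other direction, dilution arguments [4, 8] only force scores of order $\log T$. This leaves an exponential gap. To our knowledge, it was open whether a few extra layers of polylogarithmic width and norm can always replace the tie-breaking rule.

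We resolve this with an idea of Súkeník, López Amado, Lampert and Mondelli [16], who compare two ways to switch off a head on a copying task. If idle tokens attend to themselves, the margin constraints add up along the sequence and force a monotone *clock* of cost $\Theta(T)$. If they attend to a zero-valued *sink*, the cost is $O(\log T)$ with positional embeddings of logarithmic dimension. That comparison concerns one block with prescribed routing. We ask when a deep network, free to route as it likes, can trade a clock for sinks. Our results are as follows:

- Section 4 turns the clock argument into a bound for any depth. If successive edits of the input affect disjoint sets of positions, a small transformer can change its answer only a few times.
- Section 5 shows that sinks evade this bound when keys are tested for equality. Three layers of polylogarithmic size retrieve the latest match.
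- Section 6 proves our main result: for general inner-product scores, no such shortcut exists. Depth $L$ requires size $T^{\Omega(1/L)}$, and a clock split over $L$ layers matches this up to the constant in the exponent.

## 2 Related work

**Soft vs. hard attention.** Scaling the scores makes softmax approximate the *average* over the maximizers [5, 19]. Selecting one maximizer is done with inverse temperature of order $T$ or more in [19, 20]. Brösamle and Eckstein [2] keep parameters moderate in a Turing machine simulation by letting depth and width grow logarithmically. Zhou and Lu [21] obtain exact selection in looped transformers from floating-point underflow. At fixed size and precision, softmax is as expressive as leftmost hard attention and less expressive than rightmost hard attention [11]. We allow exact arithmetic and growing size, and our lower bound applies to both rules.

**Lower bounds for transformers.** Sensitivity arguments [8, 9] explain the difficulty of functions such as parity, but our target has constant-depth circuits of polynomial size. Chen, Peng and Wu [3] prove multi-layer lower bounds by communication arguments, with an exponent that decays exponentially in the depth. Those arguments ignore the magnitude of the weights, so they cannot apply to a task that one narrow layer with large weights solves.

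**Sinks and borrowed tools.** Sinks were identified in [17] and interpreted as switches in [7, 16]. Section 5 also uses dyadic decompositions [1] and the parallel-algorithm idea of giving each candidate a processor that checks whether it is extremal [6]. Section 6 proves a weighted form of Håstad's switching lemma [10] by Razborov's encoding method [14]. Its passage from pairs of edits to many edits is in the spirit of Rossman's clique lower bound [15]. Restrictions were applied to hard attention in [8].

## 3 Problem setup

**Model.** Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Position $0$ holds a beginning-of-sequence (BOS) token, and positions $1,\dots,T$ hold the input, with $T\ge2$. The state $x_t^0\in\mathbb R^d$ is the sum of a token embedding and a positional embedding. Let $\mathrm{RMS}(x)=x/\sqrt{1+\|x\|^2/d}$. With $z_t=\mathrm{RMS}(x_t^l)$, a layer with $H\ge 1$ heads computes

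$$A^h_{tj}=\frac{\exp\langle W_Q^hz_t,W_K^hz_j\rangle}{\sum_{i\le t}\exp\langle W_Q^hz_t,W_K^hz_i\rangle},\qquad y_t=x_t^l+\sum_{h=1}^HW_O^hW_V^h\sum_{j\le t}A^h_{tj}z_j,$$

$$x_t^{l+1}=y_t+W_2\,\mathrm{ReLU}\big(W_1\mathrm{RMS}(y_t)+b_1\big).$$

Each of the $L$ layers has its own parameters, and the output is $f_t=\langle w_{\rm out},\mathrm{RMS}(x_t^L)\rangle$. A transformer *computes* a Boolean function at position $t$ if $f_t$ is within $1/4$ of it on every input.

**Size.** The size is
$$S=d+H+\|\Theta\|^2,$$
where $\|\Theta\|^2$ is the sum of squares of all weights and biases. Embeddings are not charged: they are arbitrary in the lower bounds and have $0/1$ entries in the constructions. All parameters may depend on $T$. Replacing the stabilizer $1$ in $\mathrm{RMS}$ by another positive constant only rescales the residual stream, which changes $S$ by a constant factor.

**Tie-breaking tasks.** Token $t$ consists of a query $q_t\in\{0,1\}^r$, a key $k_t\in\{0,1\}^r$ and a value $v_t\in\{0,1\}$. At position $t$:

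- $\mathrm{LAST}$ returns $v_j$ for the largest $j\in[t]$ that maximizes $\langle q_t,k_j\rangle$.
- $\mathrm{FIRST}$ returns $v_j$ for the smallest such $j$.
- $\mathrm{LOOKUP}$ returns $v_j$ for the largest $j\in[t]$ with $k_j=q_t$, and $0$ if there is none.

Thus $\mathrm{LAST}$ and $\mathrm{FIRST}$ are single heads of unique hard attention.

## 4 Warm-up: When tie-breaking needs a clock

Suppose that matching tokens are inserted one after another. To follow the newest one, a head must give it a constant share of its attention. The softmax denominator then grows by a constant factor at every step, so the scores must increase like a clock. The next result extends this reasoning to deep networks. Appendix A contains the proof.

**Proposition 4.1.** *Let $X(0),\dots,X(m)$ be inputs with the same last token. Suppose there are disjoint sets $E_1,\dots,E_m\subseteq[T-1]$ and vectors $\hat x_t^l(n)$, for $0\le t<T$ and $0\le l<L$, such that*

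1. *$\|x_t^l(X(n))-\hat x_t^l(n)\|\le1/m$ for $0\le n\le m$;*
2. *$\hat x_t^l(n)=\hat x_t^l(n-1)$ unless $t\in E_n$.*

*Then*
$$\sum_{n=1}^m|f_T(X(n))-f_T(X(n-1))|\le(S+\log T)^{24L}.\tag{1}$$

For one layer, the hypotheses only involve embeddings. Take $r=1$, all queries equal to $1$, and alternating values. Let $X(n)$ have key $1$ exactly at positions $1,\dots,n$, for $n\le T-1$, and put $E_n=\{n\}$. The correct answer alternates, so the left side of (1) is at least $(T-2)/2$. Hence one layer needs size $T^{\Omega(1)}$, even for $\mathrm{LOOKUP}$.

With more layers, hypothesis 2 can fail. A position may become prominent when one match arrives and withdraw when the next one does. The following two sections determine when a network can arrange this.

## 5 Sinks as a replacement for the clock under exact matching

Under a causal mask, a token cannot see whether its key occurs again. A later position can check this on its behalf, and a sink lets it detect that no other occurrence exists.

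**Theorem 5.1.** *For all $T$ and $r$, a three-layer transformer with $O(\log T)$ heads per layer and size $(r+\log T)^{O(1)}$ computes $\mathrm{LOOKUP}$ at every position.*

The construction is given in Appendix B. The first layer copies each dyadic interval into the next one in reverse order. In the second layer, each copy looks for an earlier copy of the same key and falls into the sink if there is none. Because of the reversal, this marks the last occurrence of each key in each interval. The third layer covers the past by $O(\log T)$ intervals and reads the marked copy of the query from each. No head has to order tied positions.

The same construction retrieves multi-bit values, as needed for memory reads and induction heads. It also has the following consequences.

**Corollary 5.2.** *(i) For every star-free language there is a depth $L$ such that, for every $T$, an $L$-layer transformer of size polylogarithmic in $T$ decides membership of all nonempty prefixes of its input. (ii) Five layers of size $(2^r\log T)^{O(1)}$ compute $\mathrm{LAST}$ at every position.*

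The star-free languages are those recognized by fixed masked hard-attention transformers [18]. Part (i) lowers the scores needed to simulate them from order $T$ in [19] to polylogarithmic. In exchange, our width and parameters depend on $T$, whereas theirs do not. Part (ii) shows that a polynomial lower bound at every constant depth is only possible for $r=\Omega(\log T)$.

**Summary.** For exact matching, two additional layers and a sink reduce the cost of tie-breaking from polynomial to polylogarithmic.

## 6 Depth vs. size for general tie-breaking

The construction above works because a token can be declared outdated before the query is known. With general inner products, which tokens compete with each other depends on the query. We show that this makes the clock unavoidable.

**Theorem 6.1.** *Let $T$ exceed an absolute constant and let $r\ge16\lceil\log T\rceil+48$. For every $L$, an $L$-layer transformer that computes $\mathrm{LAST}$ or $\mathrm{FIRST}$ at position $T$ satisfies*
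$$S+\log T\ \ge\ T^{1/(1200L)}.$$

The standard digit-by-digit search gives a matching construction.

**Proposition 6.2.** *For all $T,r,L$, each of $\mathrm{LAST}$ and $\mathrm{FIRST}$ is computed at every position by an $L$-layer, single-head transformer of size $(T^{1/L}+r+\log T)^{O(1)}$.*

Both results are proved in Appendix C. For $r=16\lceil\log T\rceil+48$, they show that the least size $S^*(L)$ at depth $L$ satisfies
$$S^*(L)+\log T=\big(T^{1/L}\log T\big)^{\Theta(1)}$$
uniformly in $L$. In particular, the depth needed for polylogarithmic size is $\Theta(\log T/\log\log T)$. At any fixed depth, polylogarithmic width and head count force a polynomial weight norm.

The lower bound establishes the hypotheses of Proposition 4.1 in three steps.

1. On a random prefix, two random edits rarely affect a common position, in any layer.
2. If no two of $m$ edits interact, then all $m$ act separately.
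3. Two keys that match the same hidden query look almost like two independent keys. Since the prefix cannot see the query, step 1 also applies to edits that insert matches.

Only step 3 fails for $\mathrm{LOOKUP}$, where two matching keys are identical. The proof uses the scores only through their magnitude and Lipschitz constant, so it also covers rotary positional embeddings.

**Summary.** A single hard-attention head of logarithmic width cannot be simulated by softmax transformers of constant depth and subpolynomial size. Spreading a clock over the layers is optimal up to the constant in the exponent.

## 7 Concluding remarks

We have shown that *(i)* exact-match tie-breaking needs polynomial size in one layer but polylogarithmic size in three, and *(ii)* general tie-breaking has optimal size $T^{\Theta(1/L)}$ at depth $L$, up to polylogarithmic factors.

Some questions remain. What is the sharp constant in the exponent, which we have not tried to optimize? What does $\mathrm{LOOKUP}$ cost with exactly two layers? Our lower bound uses the causal mask and a positive stabilizer in the normalization. What happens if either is removed?

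## A Proofs for Section 4

Throughout the appendices, put $\lambda=S+\log T\ge3$ and $\Lambda=\lambda^6$.

The map $\mathrm{RMS}$ has norm at most $\sqrt d$. It is $1$-Lipschitz, because its Jacobian is $(1+\|x\|^2/d)^{-1/2}\big(I-xx^\top/(d+\|x\|^2)\big)$. A product of two weight matrices has operator norm at most half the sum of their squared Frobenius norms. Consequently, *every score is at most $S^2$ in absolute value and is $S^2$-Lipschitz in each of its two states.*

Consider two lists $(x_j)$ and $(x_j')$ of inputs to a layer, with attention weights $A$ and $A'$. Define
$$\Delta_j=\min\{1,\|x_j-x_j'\|\},\qquad J_t^h=\sum_{j\le t}\big(A^h_{tj}+A'^h_{tj}\big)\Delta_j.$$

**Lemma A.1.** *The two outputs of the layer at position $t$ differ in norm by at most $\Lambda\big(\|x_t-x_t'\|+\max_hJ_t^h\big)$.*

*Proof.* Write $\theta=\|x_t-x_t'\|+\max_hJ_t^h$. Fix a head, with scores $s_j,s_j'$ and softmax denominators $Z,Z'$. By symmetry, assume $Z'\le Z$. Then $A'_{tj}\ge A_{tj}e^{-|s_j-s_j'|}$, and so
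$$\sum_j|A_{tj}-A'_{tj}|=2\sum_j(A_{tj}-A'_{tj})_+\le2\sum_jA_{tj}\min\{1,|s_j-s_j'|\}\le2S^2\theta.$$
We also have $\|z_j\|,\|z_j'\|\le\sqrt S$ and $\|z_j-z_j'\|\le2\sqrt S\,\Delta_j$. Hence $\sum_jA_{tj}z_j$ changes by at most $4S^{5/2}\theta$.

Since $\sum_h\|W_O^hW_V^h\|\le S/2$, the vector $y_t$ changes by at most $3S^{7/2}\theta$. The residual MLP is $(1+S/2)$-Lipschitz and $S\ge2$, so the output changes by at most $3S^{9/2}\theta\le\Lambda\theta$. ∎

*Proof of Proposition 4.1.* Fix $l<L$. Put $u_n=x_T^l(X(n))$ and $V_l=\sum_n\|u_n-u_{n-1}\|$, and define $V_L$ likewise. The last token is fixed, so $V_0=0$.

*Step 1: idealized inputs.* Call $(\hat x_0^l(n),\dots,\hat x_{T-1}^l(n),u_n)$ the $n$-th list, and let $\tilde u_n$ be the output of the next layer at position $T$ on this list. Lemma A.1 gives
$$\|\tilde u_n-x_T^{l+1}(X(n))\|\le2\Lambda/m.$$
Let $\alpha_n^h$ and $\beta_n^h$ be the attention that head $h$ at position $T$ pays to $E_n$ on lists $n$ and $n-1$. These lists differ only on $E_n\cup\{T\}$, so
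$$\|\tilde u_n-\tilde u_{n-1}\|\le\Lambda\Big(3\|u_n-u_{n-1}\|+\sum_h(\alpha_n^h+\beta_n^h)\Big).$$

*Step 2: the clock.* Fix a head. Let $P_n(u)$ be the sum of the exponentiated scores between a query state $u$ and the states $\hat x_t^l(m)$ for $t\in\{0\}\cup E_1\cup\dots\cup E_n$. By hypothesis 2, these states already appear in list $n$. Therefore
$$\alpha_n^h\le1-\frac{P_{n-1}(u_n)}{P_n(u_n)}\le\ln\frac{P_n(u_n)}{P_{n-1}(u_n)}\le\ln\frac{P_n(u_n)}{P_{n-1}(u_{n-1})}+S^2\|u_n-u_{n-1}\|.$$
The logarithms telescope, which gives
$$\sum_n\alpha_n^h\le2S^2+\ln T+S^2V_l\le\Lambda(1+V_l).$$
Reversing the order of the lists gives the same bound for $\sum_n\beta_n^h$.

*Step 3: iteration.* Combining the two steps,
$$1+V_{l+1}\le1+4\Lambda+3\Lambda V_l+2H\Lambda^2(1+V_l)\le\Lambda^3(1+V_l).$$
The readout is $\sqrt S$-Lipschitz, so the left side of (1) is at most $\Lambda^{4L}=\lambda^{24L}$. ∎

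## B Proofs for Section 5

### B.1 Programs without tie-breaking

A *program* stores bits at each position. Initially these are the bits of the token and bits that depend only on the position. One bit, $\nu_t$, indicates $t\ge1$, and all bits at BOS are $0$. Each round has two phases.

1. Each head has a score $\sigma(t,j)$, given by an integer bilinear form in the bits at $t$ and at $j$. It appends to position $t$ some designated bits of a maximizer $j\le t$. *All maximizers must agree on these bits.*
2. Each position appends new bits. Each is an OR of mutually exclusive conjunctions of its literals, and every conjunction includes $\nu_t$.

BOS always has score $0$ and value $0$, so it acts as a sink.

**Lemma B.1.** *Suppose an $L$-round program has at most $W$ bits, heads and conjunctions, and all its coefficients are at most $W$ in absolute value, where $W\ge\max\{2,\log T\}$. Then an $L$-layer transformer with the same heads and size $W^{O(1)}$ computes any chosen bit at every position.*

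*Proof.* Use one coordinate for each bit and one scratch coordinate for each bit returned by a head. Pad with zeros to $d=8W^4$, and put $\eta=W/d$. All coordinates will lie in $[0,1]$, so $\mathrm{RMS}$ multiplies each state by a scalar in $[1-\eta,1]$.

Assume that the stored bits are exact at the start of a round. Since $|\sigma|\le W^3$, normalization changes a score by at most $2\eta W^3=1/4$. Multiply the bilinear form by $2\ln(T/\eta)$. The non-maximizers then receive total attention at most $\eta$. Each scratch coordinate is thus within $2\eta$ of the intended bit, and within $3\eta$ after normalization.

For a conjunction of $c$ literals, let $a$ be their sum minus $(c-1)$. Then $a=1$ if the conjunction holds, and $a\le0$ otherwise. The MLP evaluates $a$ with error at most $3\eta W\le1/4$. The rounding map of [19],
$$2\,\mathrm{ReLU}(a-1/4)-2\,\mathrm{ReLU}(a-3/4),$$
therefore gives the exact truth value. Mutually exclusive conjunctions are combined by addition. In the same way, the MLP writes exact copies of the bits returned by the heads.

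The stored bits are therefore exact after every round, and the readout has error at most $\eta$. There are $W^{O(1)}$ nonzero parameters, each of magnitude $W^{O(1)}$. ∎

The Hamming distance $\mathrm{dist}$ between a string stored at $t\ge1$ and one stored at $j\ge1$ is bilinear, with $\nu$ serving as the constant $1$. A *match head* has score $1-2\,\mathrm{dist}$ for $j\ge1$. If exactly one position matches, the head returns its bits. If none matches, it returns zeros from the sink.

### B.2 Proof of Theorem 5.1

Write positions with $n=\lceil\log(T+1)\rceil$ bits. For scales $0\le a\le\lfloor\log T\rfloor$ and indices $i\ge1$, let $I_{a,i}$ be the integer interval $((i-1)2^a,i2^a]$.

*Round 1: mirroring.* For $t\in I_{a,i+1}$ with $i\ge1$, put $m_a(t)=2i2^a+1-t$. This maps $I_{a,i+1}$ onto $I_{a,i}$ in reverse order. Put $m_a(t)=0$ on $I_{a,1}$. The positional bits include $t$, all $m_a(t)$, and the index of the interval containing $t$ at each scale. For each $a$, a match head copies the key and value at position $m_a(t)$ to position $t$.

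*Round 2: marking.* For each $a$, let $c_t$ consist of the interval index and the copied key at position $t$. Use a head that returns $\nu_j$ and has score
$$-1+2\,\mathrm{dist}(t,j)-2n\,\mathrm{dist}(c_t,c_j)\qquad(j\ge1).$$
This score is at least $1$ if $j\ne t$ and $c_j=c_t$, and at most $-1$ otherwise. The head therefore falls into the sink exactly when no earlier position has the same $c$. Mark $t$ at scale $a$ in that case. By the reversal, $t\in I_{a,i+1}$ is marked exactly when $m_a(t)$ is the last occurrence of its key in $I_{a,i}$.

*Round 3: reading.* Put $e_a=2^a\max\{0,\lfloor t/2^a\rfloor-1\}$. Then $e_0=t-1$, the sequence ends at $0$, and $e_a-e_{a+1}\in\{0,2^a,2\cdot2^a\}$. The ranges $(e_{a+1},e_a]$ thus partition $[t-1]$ into at most two intervals per scale. Each such interval $I_{a,i}$ has $i+1\le\lfloor t/2^a\rfloor$, so its mirror $I_{a,i+1}$ lies in $[t]$.

Use two match heads per scale. The head for $I_{a,i}$ matches $(i+1,1,q_t)$ against the interval index, mark and copied key at scale $a$. The number $i+1$ is stored in the positional bits and is replaced by $0$ if the head is unused. There is exactly one match if $q_t$ occurs as a key in $I_{a,i}$, and none otherwise. The head returns $\nu_j$ and the copied value. One further head matches $(t,q_t)$ against $(j,k_j)$, to handle position $t$ itself.

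Order these heads from the most recent interval to the oldest. The answer is $1$ exactly when some head returns value $1$ and all preceding heads return $\nu=0$. These conjunctions are mutually exclusive, so Lemma B.1 applies with $W=(r+\log T)^{O(1)}$. ∎

The three rounds can be applied to any bits already computed by a program. Omitting the head for position $t$ gives the *strict* lookup over $j<t$.

### B.3 Proof of Corollary 5.2

(i) By the theorems of McNaughton–Papert and Kamp (see [18]), every star-free language is defined on nonempty words by a formula evaluated at the last position. The formula uses letter tests, Boolean connectives and the operator "$\varphi$ since $\psi$". This operator holds at $t$ if $\psi$ holds at some $j<t$ and $\varphi$ holds strictly between $j$ and $t$.

Equivalently, the latest $j<t$ satisfying $\psi\vee\neg\varphi$ exists and satisfies $\psi$. This is a strict lookup with key $\psi\vee\neg\varphi$, query $1$ and value $\psi$. Each subformula therefore takes at most four rounds.

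(ii) In one round, compute the indicator of $\langle q,k_t\rangle=a$ for every $q\in\{0,1\}^r$ and $0\le a\le r$. In three more rounds, run parallel lookups with these indicators as keys and query $1$, returning $\nu$ and the value. In the fifth round, select the lookup with $q=q_t$ and the largest $a$ that had a match. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 6.2

We may assume $L\le n=\lceil\log(T+1)\rceil$, since extra layers can have zero weights. Write positions with $L$ digits in base $B=2^{\lceil n/L\rceil}=O(T^{1/L})$, each digit stored in binary.

Let $j^*$ be the position selected by $\mathrm{LAST}$ at $t$. Suppose position $t$ holds the first $l-1$ digits of $j^*$, and call this string $\pi_t$. In round $l$, give position $j\ge1$ the score
$$B\big(1+\langle q_t,k_j\rangle-\mathrm{dist}(\pi_t,\text{first }l-1\text{ digits of }j)\big)+\mathrm{digit}_l(j).$$
The bracket is maximal exactly when $j$ maximizes the inner product and begins with $\pi_t$. Among these positions, $j^*$ has the largest $l$-th digit, and its score exceeds that of BOS. All maximizers therefore share their $l$-th digit with $j^*$, and the head returns it. In round $L$ the maximizer is unique, and the head also returns its value.

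For $\mathrm{FIRST}$, replace the last summand by $B-1-\mathrm{digit}_l(j)$. Lemma B.1 completes the proof. ∎

### C.2 A weighted switching lemma

A *$p$-restriction* leaves each Boolean variable free with probability $p$ and otherwise fixes it to a uniform bit, independently across variables.

Consider finitely many conjunctions $\alpha$, called *terms*, with weights $\omega_\alpha>0$. For a partial assignment $\pi$, let $\mathrm{sat}(\pi)$ be the total weight of the terms that $\pi$ satisfies. Let $\mathrm{live}(\pi)$ be the total weight of those it does not falsify. Call $\pi$ *settled* if $\mathrm{live}(\pi)\le2\,\mathrm{sat}(\pi)$.

**Lemma C.1.** *Suppose each term has at most $K_0\ge1$ literals, and let $\rho$ be a $p$-restriction with $p\le1/(64K_0)$. With probability at least $1-2^{1-D}$, there is a decision tree of depth less than $D$ on the free variables such that every leaf, together with $\rho$, is settled.*

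*Proof.* Grow a random tree from $\rho$. At an unsettled node $\pi$, choose a term that is neither satisfied nor falsified, with probability proportional to its weight, and query all its free variables. Such terms have total weight above $\mathrm{live}(\pi)/2$. Hence $\alpha$ is chosen with probability at most $2\omega_\alpha/\mathrm{live}(\pi)$.

We bound the expected number of paths of $n\ge1$ steps that query $N$ variables in total. Such a path is specified by $\rho$, terms $\alpha_1,\dots,\alpha_n$, disjoint nonempty sets $U_i$ of queried variables, and answers $\beta_i$ on $U_i$. Let $\gamma_i$ be the assignment to $U_i$ that agrees with $\alpha_i$, and put
$$\tau_i=\rho\,\beta_1\cdots\beta_{i-1}\,\gamma_i\cdots\gamma_n.$$
Then $\tau_i$ satisfies $\alpha_i$, and $\mathrm{sat}(\tau_i)\le\mathrm{live}(\rho\beta_1\cdots\beta_{i-1})$. Moreover, $\Pr[\rho]=(2p/(1-p))^N\Pr[\tau_1]$. The path therefore occurs with probability at most
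$$(8p)^N\,\Pr[\tau_1]\prod_{i=1}^n\frac{\omega_{\alpha_i}}{\mathrm{sat}(\tau_i)}.\tag{2}$$

The path, including $\rho$, is determined by $\tau_1$ and the triples $(\alpha_i,U_i,\beta_i)$. Also, $\tau_{i+1}$ is determined by $\tau_i$, $U_i$ and $\beta_i$.

Fix the sizes $|U_i|$ and sum (2) over the triples, from the last to the first. Given $\tau_i$, the ratios $\omega_{\alpha_i}/\mathrm{sat}(\tau_i)$ sum to at most $1$. Given $\alpha_i$, there are at most $(2K_0)^{|U_i|}$ choices of $(U_i,\beta_i)$. Finally, $\sum_{\tau_1}\Pr[\tau_1]\le1$.

There are at most $2^N$ sequences of sizes, so the expected number of paths is at most $(32pK_0)^N\le2^{-N}$. Summing over $N\ge D$ proves the claim. ∎

### C.3 Few edits affect a given position

For the rest of the paper, assume towards a contradiction that a transformer computes $\mathrm{LAST}$ or $\mathrm{FIRST}$ at position $T$ and that
$$\Lambda^{200L}\le T.\tag{3}$$
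Then $L\le\lambda$ and $H+1\le\lambda$. Since $T$ is large, $\lambda$ exceeds any absolute constant we need. Set
$$m=\lceil\Lambda^{5L}\rceil,\qquad\delta=\Lambda^{-2L}m^{-2}.$$
Thus $m^2\le\Lambda^{11L}$ and $\delta^{-1}\le\Lambda^{13L}$.

A *prefix* is a choice of tokens at positions $1,\dots,T-1$. By causality, it determines all states at positions below $T$. For a pair of prefixes, let $\Delta_t^l$ and $J_t^{l,h}$ be the quantities of Appendix A for the states after $l$ layers.

We treat the residual connection as a head $h=0$ that sees only its own position, with score $0$. Then $J_t^{l,0}=2\Delta_t^l$, and Lemma A.1 gives
$$\Delta_t^{l+1}\le\Lambda\sum_{h=0}^HJ_t^{l,h}.\tag{4}$$
A pair of prefixes *touches* $t\in[T-1]$ if $J_t^{l,h}>\delta^2$ for some $l<L$ and $0\le h\le H$. This notion is symmetric in the two prefixes.

**Lemma C.2.** *Fix tokens $\xi_i^0,\xi_i^1$ for each $i\in[T-1]$. For $b\in\{0,1\}^{T-1}$, let $X_b$ be the prefix with tokens $\xi_i^{b_i}$. A $\Lambda^{-6L}$-restriction has the following property with probability at least $1-T^{-4}$. For every $b$ consistent with it and every $t\in[T-1]$, there are at most $\Lambda/\delta^2$ free variables $i$ such that $(X_b,X_{b\oplus i})$ touches $t$.*

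Here $b\oplus i$ is $b$ with bit $i$ flipped.

*Proof.* Put $p=\Lambda^{-3}$, $D=\lceil6\log T\rceil\le7\lambda$ and $K=3D(H+1)\le21\lambda^2$. We apply two independent $p$-restrictions per layer, which compose to a $\Lambda^{-6L}$-restriction. We maintain the following invariant after $l$ layers.

> For each $t<T$, the current subcube is partitioned into *cells*, each obtained by fixing at most $K$ variables. Each cell $C$ has a vector $w^C\ge0$ with $\sum_iw_i^C\le1/\Lambda$. Whenever $b$ and $b\oplus i$ both lie in $C$, this pair has $\Delta_t^l\le w_i^C$.

For $l=0$, use the cells $\{b_t=0\}$ and $\{b_t=1\}$ with zero vectors. The state of BOS is constant and needs only one cell at every layer. Now assume the invariant for some $l<L$.

*Step 1: settling the denominators.* Fix $t$ and $h\in\{0,\dots,H\}$. Form a term $\alpha=(j,C,C')$ for each position $j$ visible to the head, each cell $C$ of $t$, and each cell $C'$ of $j$ that meets $C$. The term is the conjunction defining $C\cap C'$, so it has at most $2K$ literals.

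On $C\cap C'$, both states vary by at most $1/\Lambda$, so the score varies by at most $2S^2/\Lambda\le\ln2$. Let $\omega_\alpha$ be the exponentiated score at an arbitrary point of $C\cap C'$. Apply the first restriction and Lemma C.1 to obtain a tree of depth less than $D$ with settled leaves.

*Step 2: bounding $J$ on a leaf.* Fix a leaf $\pi$. The numbers $\bar\omega_\alpha=\omega_\alpha/\mathrm{live}(\pi)$ form a probability distribution on the terms that $\pi$ does not falsify.

For each $b$ in the leaf and each visible $j$, exactly one term $\alpha(j,b)$ with first entry $j$ is satisfied. The softmax denominator at $b$ is at least $\mathrm{sat}(\pi)/2\ge\mathrm{live}(\pi)/4$. Therefore
$$A_{tj}^h(b)\le8\,\bar\omega_{\alpha(j,b)}.$$
For $\alpha=(j,C,C')$, set $w_i^\alpha=1$ if $C'$ fixes variable $i$, and $w_i^\alpha=w_i^{C'}$ otherwise. If $b$ or $b\oplus i$ satisfies $\alpha$, then this pair has $\Delta_j^l\le w_i^\alpha$. Hence, whenever $b$ and $b\oplus i$ both lie in the leaf,
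$$J_t^{l,h}\le w_i^\pi:=16\sum_\alpha\bar\omega_\alpha w_i^\alpha,\qquad\text{and}\qquad\sum_iw_i^\pi\le M:=16(K+1).\tag{5}$$

*Step 3: restoring the invariant.* Call $i$ *heavy* for $\pi$ if $w_i^\pi>pM$, and apply the second restriction. Consider two quantities: the number of heavy variables left free, and the sum of $w_i^\pi/(pM)$ over the other variables left free.

Each is a sum $Y$ of independent $[0,1]$-valued variables with $\mathbb EY\le1$. Thus $\mathbb E2^Y\le e$ and $\Pr[Y\ge2D]\le e\,4^{-D}$. Suppose both quantities are below $2D$ for every $t$, $h$ and leaf.

Split each leaf according to its free heavy variables. For each $t$, take the common refinement of the resulting $H+1$ partitions. Its cells fix at most $3D(H+1)=K$ variables. By (4) and (5), each cell has a valid vector for layer $l+1$ with total at most
$$\Lambda(H+1)\cdot2DpM=\Lambda p\cdot O(\lambda^4)\le1/\Lambda.$$

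*Step 4: conclusion.* For each triple $(l,t,h)$, the failure probability is at most $2^{1-D}+2^D\cdot2e\,4^{-D}\le8T^{-6}$. There are at most $\lambda^2T$ triples, so by (3) the total is at most $T^{-4}$.

Otherwise, (5) holds on the final subcube for all triples. Fix $b$ and a triple. A free variable with $J_t^{l,h}>\delta^2$ is either queried on the path of $b$ in the tree, or has $w_i^\pi>\delta^2$. There are at most $D+M/\delta^2$ such variables. Summing over $l$ and $h$ gives $O(\lambda^4)/\delta^2\le\Lambda/\delta^2$. ∎

### C.4 Two random edits rarely interact

An *edit* $e=(i,y)$ replaces the token at position $i$ by $y$. Two edits $e,e'$ at distinct positions of a prefix $X$ define a square with corners $X,X^e,X^{e'},X^{ee'}$. We say that they *collide* if some position is touched both by an edge in direction $e$ and by an edge in direction $e'$.

**Lemma C.3.** *Let $\mu$ be any distribution on tokens. Draw the tokens of $X$ and the two new tokens independently from $\mu$, and choose two distinct positions uniformly. The edits collide with probability at most $\Lambda^{67L}/T$.*

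*Proof.* Two edges in different directions share a corner, and the four corners play symmetric roles under this distribution. The collision probability is therefore at most $4\Pr[\mathcal E]$, where $\mathcal E$ is the event that $(X,X^e)$ and $(X,X^{e'})$ touch a common position.

Generate the data as follows. Draw all $\xi_i^0,\xi_i^1$ independently from $\mu$. Draw a $\Lambda^{-6L}$-restriction, a uniform $b$ consistent with it, and uniform distinct positions $i,i'$. Let $X=X_b$, and let the edits flip $b_i$ and $b_{i'}$.

The triple $(X,e,e')$ has the required law and is independent of the set of free variables. By Lemma C.2,
$$\Lambda^{-12L}\Pr[\mathcal E]=\Pr[\mathcal E\text{ and }i,i'\text{ are free}]\le T^{-4}+\frac{(T-1)(\Lambda/\delta^2)^2}{(T-1)(T-2)}.$$
Hence $4\Pr[\mathcal E]\le\Lambda^{15L}\delta^{-4}/T\le\Lambda^{67L}/T$. ∎

### C.5 From pairs of edits to many edits

Let $e_1,\dots,e_m$ be edits at distinct positions of $X$, no two of which collide. Let $E_n$ be the set of positions touched by $(X,X^{e_n})$. These sets are disjoint.

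For $I\subseteq[m]$, let $X^I$ be the prefix with the edits in $I$ applied. Put $I(t)=\{n\in I:t\in E_n\}$, a set with at most one element.

**Lemma C.4.** *For all $I\subseteq[m]$, $t<T$ and $l\le L$,*
$$\|x_t^l(X^I)-x_t^l(X^{I(t)})\|\le\varepsilon_l:=\Lambda^{2l}m\delta\le1/m.$$

*Proof.* For $l=0$, the two states can differ only if some edit $e_n$ with $n\in I$ is located at $t$ and $t\notin E_n$. In that case $J_t^{0,0}\le\delta^2$, so they differ by at most $\delta$.

Assume the claim for some $l<L$. Abbreviate $\varepsilon=\varepsilon_l$ and $x_j[I]=x_j^l(X^I)$. Then
$$\|x_j[I]-x_j[I']\|\le2\varepsilon\qquad\text{whenever }I(j)=I'(j).\tag{6}$$
Fix $I$ and $t$. Put $I_0=I(t)$, and put $I_n=I_0\cup\{n\}$ for $n\in I\setminus I_0$.

*Step 1: exceptional positions.* The pair $(X^{I_0},X^{I_n})$ does not touch $t$. If $I_0=\emptyset$, this is because $t\notin E_n$. Otherwise, the edit in $I_0$ touches $t$ and does not collide with $e_n$. Define
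$$G_n=\{j\in E_n:\|x_j[I_n]-x_j[I_0]\|>\delta\},\qquad G=\bigcup_{n\in I\setminus I_0}G_n.$$
Since $J_t^{l,h}\le\delta^2$ for this pair, each head at $t$ pays attention at most $\delta$ to $G_n$, both on $X^{I_0}$ and on $X^{I_n}$.

If $j\in E_n$ for some $n\in I\setminus I_0$, then $I(j)=I_n(j)$. For all other $j$, including $j=t$, we have $I(j)=I_0(j)$. Thus (6) gives
$$\|x_j[I]-x_j[I_0]\|\le2\varepsilon+\delta\le3\varepsilon\qquad\text{for all }j\notin G.\tag{7}$$
The same bound holds with $(I_n,G_n)$ in place of $(I,G)$.

*Step 2: attention paid to them.* Fix a head at $t$, and write $Z[\cdot]$ for its softmax denominator. Moving a query state and a key state by at most $3\varepsilon$ changes their exponentiated score by a factor of at most $e^{6S^2/m}\le2$. By (7),
$$(1-\delta)Z[I_n]\le2Z[I_0],\qquad Z[I]\ge\tfrac12(1-m\delta)Z[I_0].$$
It follows that $Z[I_n]\le16Z[I]$.

By (6), the states at $t$ and on $G_n$ move by at most $2\varepsilon$ between $X^{I_n}$ and $X^I$. So $G_n$ contributes at most $2\delta Z[I_n]\le32\delta Z[I]$ to $Z[I]$. The head therefore pays attention at most $32m\delta$ to $G$ on $X^I$, and at most $m\delta$ on $X^{I_0}$.

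*Step 3: the next layer.* Lemma A.1 and (7) now give
$$\|x_t^{l+1}(X^I)-x_t^{l+1}(X^{I_0})\|\le\Lambda(3\varepsilon+6\varepsilon+33m\delta)\le42\Lambda\varepsilon\le\varepsilon_{l+1}.\qquad∎$$

### C.6 Proof of Theorem 6.1

*Step 1: the inputs.* Put $g=\lceil\log T\rceil+3$. We use $16g$ coordinates, divided into $g$ groups of $16$, and set any others to zero. Let $\mu$ be the law of a token with zero query, uniform key and uniform value. Draw the prefix $X$ with independent tokens from $\mu$.

Independently, draw $q$ by placing a single $1$ uniformly in each group. The last token has query $q$, zero key and zero value. Say that a key $k$ *matches* if $\langle q,k\rangle=g$, the largest possible score. The probability that some key of $X$ matches is at most $T2^{-g}\le1/8$.

Choose $m$ distinct uniform positions in $[T-1]$, which is possible by (3). Given $q$, draw new tokens for them independently from $\mu$ conditioned on matching. This defines $m$ edits, whose values are independent uniform bits.

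*Step 2: matches do not collide.* After averaging over $q$, any two of the new tokens have joint density
$$\phi(y,y')=4^g\Pr_q[\text{the keys of }y\text{ and }y'\text{ both match}]$$
with respect to $\mu\otimes\mu$. With $q'$ an independent copy of $q$,
$$\mathbb E_{\mu\otimes\mu}\,\phi^2=\mathbb E\,4^{\langle q,q'\rangle}=(19/16)^g\le2^{g/4}\le2T^{1/4}.$$
Whether two edits collide depends only on $X$ and these edits, and not on the last token. By Cauchy–Schwarz and Lemma C.3, a given pair collides with probability at most
$$\big(2T^{1/4}\cdot\Lambda^{67L}/T\big)^{1/2}\le\Lambda^{34L}T^{-3/8}.$$
By a union bound and (3), some pair collides with probability at most $\Lambda^{45L}T^{-3/8}\le T^{-1/8}$.

*Step 3: the clock runs out.* Number the edits by increasing position for $\mathrm{LAST}$, and by decreasing position for $\mathrm{FIRST}$. With probability at least $1/2$, at least $(m-1)/2$ consecutive pairs of edits carry different values. Since $1/2-1/8-T^{-1/8}>0$, we can fix an outcome with this property in which no key of $X$ matches and no two edits collide.

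Let $X(n)$ be $X^{[n]}$ followed by the last token. For $n\ge1$, the correct answer on $X(n)$ is the value carried by edit $n$. The transformer has error at most $1/4$, so
$$\sum_{n=1}^m|f_T(X(n))-f_T(X(n-1))|\ge\frac{m-1}4>\Lambda^{4L}.$$
On the other hand, Lemma C.4 shows that the sets $E_n$ and the vectors $\hat x_t^l(n)=x_t^l(X^{[n](t)})$ satisfy the hypotheses of Proposition 4.1. That proposition bounds the same sum by $\Lambda^{4L}$.

This contradiction refutes (3). Hence $(S+\log T)^{1200L}>T$. ∎
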